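# Noiseless regression without correspondence is equivalent to a worst-case lattice problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether lattice basis reduction can be avoided in noiseless linear regression without correspondence. First, any algorithm that achieves constant correlation with the unknown vector from $d+1$ Gaussian measurements, or even from $d+d^{1-\epsilon}$, is shown to solve a worst-case unique shortest vector problem with exponential gap and bounded coefficients. The reduction has polylogarithmic depth and makes one round of calls. Next, a converse is proved, and any such algorithm is shown to factor integer polynomials and test integers for coprimality. Finally, an unconditional lower bound is given: with $d+1$ measurements, polynomial-size circuits of arithmetic operations and comparisons need depth $\Omega(\sqrt d)$.

## 1 Introduction

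Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathrm N(0,1)$ entries. We wish to recover $\bar w\in\mathbb R^d$ from $X$ and
$$y=(X\bar w)^\uparrow, \tag{1}$$
where $\uparrow$ sorts a vector into non-decreasing order. Hsu, Shi, and Sun [HSS17] do this in polynomial time with $n=d+1$, using the LLL lattice basis reduction algorithm [LLL82]. They note that their method is brittle and relies on rounding, and they ask for one that works with $d+1$ measurements and avoids basis reduction.

We show that any such method can itself replace LLL on the following worst-case problem, for some constant $C$.

> **Unique short vector, $\mathrm{USV}_C$.** The input is an integer $\ell$ in unary and a rational matrix $B$ with $m\le\ell$ linearly independent columns. Decide between two cases.
>
> NO: $\|Bs\|\ge1$ for all non-zero $s\in\mathbb Z^m$.
>
> YES: some non-zero $s^\star\in\mathbb Z^m$ has $\|s^\star\|_\infty\le2^\ell$ and $\|Bs^\star\|\le2^{-\ell^C}$, and $\|Bs\|\ge1$ for all $s\in\mathbb Z^m\setminus\mathbb Zs^\star$.

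LLL solves this problem for every integer $C\ge1$. Since both problems are solvable in polynomial time, we compare them using much weaker reductions. A *parallel reduction* is a uniform family of bounded-error randomized Boolean circuits of polynomial size and polylogarithmic depth, with a single layer of oracle calls.

**Prior works.** Lufkin, Wu, and Xu [LWX24] and Gong, Wu, and Xu [GWX26] determine statistical thresholds for noisy versions of (1). On the computational side, Li [Li25] shows that low-degree polynomials cannot detect the dependence between $X$ and $y$, even without noise. That result restricts one class of algorithms, whereas our reduction applies to all algorithms.

Several other noiseless inference problems have been reduced *to* lattice problems [AHSS17, GKZ21, ZSWB22]. Reductions *from* worst-case lattice problems are known for noisy problems such as continuous LWE [BRST21], but they give no hardness at noise levels where LLL succeeds. We know of no earlier reduction from a worst-case lattice problem to (1).

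Our proofs borrow several ideas. Replacing an instance by an indistinguishable one that loses information is a cryptographic technique, and its use in [MP13] is closest to ours. Turning a unique short vector into a hidden hyperplane goes back to [AD97]. Section 3 builds on [HSS17], [KLL88], and the oracle comparison idea of [PRS17]. An earlier parallel reduction from integer gcd to finding short vectors appears in [Gat84]. Section 4 counts sign patterns, as do the worst-case parallel lower bounds of [Yao82, Mul99].

**Contributions.**

1. For $1\le n-d\le d^{1-\epsilon}$, we give a parallel reduction from $\mathrm{USV}_C$ to the average-case problem (1). The regression algorithm need only achieve constant correlation with $\bar w$, with inverse-polynomial probability. It may read any polynomial number of bits of each input.

2. We give parallel reductions to $\mathrm{USV}_C$ from exact recovery in (1), from factoring monic integer polynomials, and from coprimality testing. Thus an algorithm for (1) that avoids basis reduction would also remove it from polynomial factoring, the problem for which LLL was invented.

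3. We prove unconditionally that a circuit of arithmetic operations and comparisons, of size $S$ and depth $T$, needs $(n-d)\,T\,(T+\log S)=\Omega(d)$ to achieve constant correlation.

The bound on $s^\star$ is a real restriction, and we do not claim that a regression algorithm computes reduced bases of general lattices. Our lower bounds also leave the case $n\ge(1+\Omega(1))d$ open.

## 2 Reduction from the worst-case lattice problem

Throughout, $\bar w\sim\mathrm N(0,I_d)$ is independent of $X$, and $k:=n-d\ge 1$ is a logspace-computable function of $d$. An algorithm that works for each fixed $\bar w$ and each ordering of the responses also works in this setting, after a random shuffle of $y$.

A *weak learner* is a randomized map $\mathcal A$ with polynomial output length and the following property, for some integer $a\ge1$ and some $\rho>0$. Given $(X,y)$ rounded down to multiples of $2^{-d^a}$, it returns $\hat w\ne0$ such that, for all large $d$,
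$$\Pr\big(\hat w^\top\bar w\ge\rho\|\hat w\|\|\bar w\|\big)\ge d^{-a}.$$

The idea of the reduction is as follows. The first $d$ measurements say almost nothing about $\bar w$, so a learner must extract $\Omega(d)$ bits from the other $k$. We perturb an instance so that its low-order digits are dictated by a point $\theta$ of a torus. A uniform $\theta$ leaves the distribution essentially unchanged. If $\theta$ lies on a suitable low-dimensional subtorus, the last $k$ responses have only $e^{o(d)}$ possible values, and every learner fails. A hybrid argument finds one dimension whose loss the learner notices, and we insert the lattice instance there.

### 2.1 Algorithm

Let $\mathbb T:=\mathbb R/\mathbb Z$, and let $\{\cdot\}$ denote the entrywise fractional part. Given an instance $(\ell,B)$, set
$$d:=\ell^{\lceil6/\epsilon\rceil},\quad N:=d(k+1),\quad b:=2\ell,\quad \eta:=2^{-\ell},\quad \gamma:=d^{-a-2},\quad\delta:=d^{-a-3}.$$
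We assume $\ell$ is large, since otherwise we can try every $s^\star$. *Negligible* means $d^{-\omega(1)}$, uniformly over instances. In particular, $2^{-\Omega(\ell)}$ is negligible.

Replacing $B$ by the block-diagonal matrix $B\oplus I$ preserves both promises. So we assume that $B$ has $b$ columns and that $s^\star$, if it exists, is supported on the first $\ell$ coordinates.

> **Algorithm 1 (test a point of the torus).**
> **Input:** $\theta=(\theta_0,\Theta)\in\mathbb T^d\times\mathbb T^{k\times d}=\mathbb T^N$.
>
> 1. Draw $A\in\mathbb R^{d\times d}$, $E\in\mathbb R^{k\times d}$, and $w\in\mathbb R^d$ with i.i.d. $\mathrm N(0,1)$ entries. Let $u:=(Aw)^\uparrow$ and $M:=EA^{-1}$. Let $\Pi$ be the permutation matrix with $Aw=\Pi u$.
> 2. Set $u':=u+\eta\{\theta_0-u/\eta\}$ and $M':=M+\eta\{\Theta-M/\eta\}$.
> 3. Form $X':=\begin{bmatrix}A\\M'A\end{bmatrix}$ and $y':=\begin{bmatrix}u'\\M'\Pi u'\end{bmatrix}$. Add to each entry an independent dither, uniform on $[0,2^{-d^a-d}]$. Round down to multiples of $2^{-d^a}$, sort the responses, and call $\mathcal A$ to get $\hat w$.
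> 4. Accept if $\hat w^\top w/\|\hat w\|$ exceeds a threshold drawn uniformly from $[\rho\sqrt d/4,\rho\sqrt d/2]$.

Let $\phi(\theta)$ be the acceptance probability. The inputs to this test are built from three random objects.

*A sample from the lattice instance.* Let $\xi:=\ell B^\top g\bmod1\in\mathbb T^b$, where $g$ is a standard normal vector.

*A change of basis.* For $i\in[\ell]$ and an integer $1\le R\le2^{7\ell}$, let
$$W_{i,R}:=\begin{bmatrix}I&F\\0&I\end{bmatrix}\begin{bmatrix}I&0\\D+re_i^\top&I\end{bmatrix}\in\mathrm{GL}_b(\mathbb Z).$$
Here $D,F\in\mathbb Z^{\ell\times\ell}$ and $r\in\mathbb Z^\ell$ have independent uniform entries: in $[0,2^{4\ell})$ for $D$, in $[0,2^{10\ell})$ for $F$, and in $[0,R)$ for $r$. The entries of $W_{i,R}^{-1}$ have magnitude at most $2^{18\ell}$. Let $P$ be the random matrix formed by the last $b-1$ columns of $W_{1,2^{7\ell}}^{-\top}$.

*A chain of hybrids.* Define $U_j\in\mathbb Z^{N\times j}$ starting from $U_N:=I$. For $j=N,\dots,b$, write $U_j=[V_j\mid V_j']$, where $V_j$ has $b$ columns, and set
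$$U_{j-1}:=[V_j'\mid V_jP_j],$$
with $P_j$ a fresh copy of $P$.

Call an integer *$\delta$-round* if it equals $h2^e$ for integers $1\le h\le2/\delta$ and $e\ge0$. There are $O(\delta^{-1}\log Q)$ such integers up to $Q$. If $x\ge1/\delta$, or if $x$ is a positive integer, then $[(1-\delta)x,x]$ contains one.

> **Algorithm 2 (decide $\mathrm{USV}_C$).**
>
> 1. For all $b\le j\le N$, $i\in[\ell]$, and $\delta$-round $R\le2^{7\ell}$, estimate
> $$p_j:=\mathbb E\,\phi(U_jt),\qquad q_{j,i,R}:=\mathbb E\,\phi\big(V_jW_{i,R}^{-\top}\xi+V_j't'\big),$$
> where $t\in\mathbb T^j$ and $t'\in\mathbb T^{j-b}$ are uniform. Use $d/\gamma^2$ runs of Algorithm 1 per estimate, redrawing all random objects in each run.
> 2. Answer YES if some estimated $p_j-q_{j,i,R}$ exceeds $\gamma/4$, and NO otherwise.

### 2.2 Analysis

**Theorem 1.** *Fix $\epsilon\in(0,1)$, and let $\mathcal A$ be a weak learner with $1\le n-d\le d^{1-\epsilon}$. Then Algorithm 2 is a parallel reduction from $\mathrm{USV}_C$ to $\mathcal A$, for $C=(a+2)\lceil6/\epsilon\rceil$.*

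The first lemma says that $d$ measurements do not help in guessing the direction of $w$, even with many guesses. It is proved in Appendix A.

**Lemma 1.** *Let $A\in\mathbb R^{d\times d}$ and $w\in\mathbb R^d$ have i.i.d. $\mathrm N(0,1)$ entries. Let $g_1,\dots,g_K$ be unit vectors determined by $A$, $(Aw)^\uparrow$, and randomness independent of $(A,w)$. With probability $1-O(e^{-d^{1/4}})$,*
$$\max_i g_i^\top w\le\sqrt{2\ln K+150\,d^{3/4}}.$$

The next lemma gives the three properties of the test that we need.

**Lemma 2.** *Up to negligible terms, the following hold.*

1. *If $\theta$ is uniform on $\mathbb T^N$, then $\mathbb E\phi(\theta)\ge d^{-a}$.*
2. *If $U\in\mathbb Z^{N\times(b-1)}$ has entries of magnitude at most $2^{\ell^3}$, then $\phi(Ut)=0$ for every $t\in\mathbb T^{b-1}$.*
3. *If $\theta$ and $\tilde\theta$ are within $2^{-d^{a+1}}$ in every coordinate, then $\phi(\theta)=\phi(\tilde\theta)$.*

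*Proof.* We use Gaussian tail bounds and the estimate $\Pr(\|A^{-1}\|>x)=O(\sqrt d/x)$ [Ede88]. Outside an event of negligible probability,
$$\|A\|,\|A^{-1}\|\le2^{\ell/2},\qquad |u_i|,|M_{ij}|\le2^\ell,\qquad\|w\|\ge0.9\sqrt d. \tag{2}$$

*Part 1.* Let $w':=A^{-1}\Pi u'$. Then $y'$ is a rearrangement of $X'w'$. The arrays $\zeta:=\Pi\{\theta_0-u/\eta\}$ and $Z:=\{\Theta-M/\eta\}$ have i.i.d. uniform entries and are independent of $(A,E,w)$. Moreover,
$$M'A=E+\eta ZA,\qquad w'=w+\eta A^{-1}\zeta.$$
Given $(A,Z,\zeta)$, these are shifted standard normal arrays, and by (2) the shifts have negligible norm. So $(X',w')$ is within negligible total variation distance of $(X,\bar w)$.

Under the latter law, the dither changes a given rounded entry with probability $O(2^{-d})$, provided $\|\bar w\|\ge1$. Hence $\hat w$ has correlation at least $\rho$ with $w'$ with probability at least $d^{-a}$, up to a negligible term. By (2), the test then accepts.

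*Part 2.* Take representatives $t_j\in[0,1)$. By construction, $u'/\eta\equiv\theta_0$ and $M'/\eta\equiv\Theta$ modulo 1. So each entry of $u'/\eta$ and $M'/\eta$ has the form $c_0+\sum_jc_jt_j$ with integer coefficients. Under (2), these coefficients have magnitude at most $2^{2\ell^3}$.

Each coordinate of $M'\Pi u'/\eta^2$ is therefore a polynomial in $t$ of degree at most two, with $O(\ell^2)$ integer coefficients of $O(\ell^3)$ bits each. Thus $M'\Pi u'$ lies in a fixed set of size $K$, where
$$\ln K=O(k\ell^5)=O(d^{1-\epsilon/6}).$$
The rest of the query depends only on $A$, $u$, $E$, and the dither. Run Step 3 on each of the $K$ possible values, with the same dither and the same coins for $\mathcal A$. The normalized outputs form a list as in Lemma 1, and under (2) this list contains $\hat w/\|\hat w\|$. So $\hat w^\top w/\|\hat w\|\le o(\sqrt d)$ except with negligible probability, and the test rejects.

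*Part 3.* Use the same $(A,E,w)$ for both inputs. Given $A$ satisfying (2), each entry of $Aw/\eta$ and $M/\eta$ is normal with variance at least one, so it has bounded density modulo 1. Take a union bound over all pairs consisting of such an entry and a coordinate of $\theta$. Except with negligible probability, every argument of $\{\cdot\}$ in Step 2 is at least $2^{-d}$ away from the integers.

In that case, replacing $\theta$ by $\tilde\theta$ moves each entry of $(X',y')$ by at most $2^{O(\ell)-d^{a+1}}$. This is a negligible fraction of the dither width, so the laws of the two queries are negligibly close. ∎

For $s\in\mathbb Z^b$, let $H(s):=\{x\in\mathbb T^b:s^\top x=0\}$. In a YES instance, the promise forces $s^\star$ to be *primitive*, meaning that its entries have gcd one.

**Lemma 3.** *In a NO instance, $\xi$ is within total variation distance $2^{-\ell}$ of uniform on $\mathbb T^b$. In a YES instance, there is a random $\xi^\star$ within total variation distance $2^{-\ell}$ of uniform on $H(s^\star)$, such that $\|\xi-\xi^\star\|_\infty\le\ell^22^{-\ell^C}$ except with negligible probability.*

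*Proof.* A lattice $\Lambda$ of rank at most $b$ and minimum distance at least $1/2$ has at most $(2j+3)^b$ points of norm below $(j+1)/2$. Hence
$$\sum_{x\in\Lambda\setminus\{0\}}e^{-2\pi^2\ell^2\|x\|^2}\le\sum_{j\ge1}(2j+3)^{2\ell}e^{-\pi^2\ell^2j^2/2}\le2^{-\ell}. \tag{3}$$
In a NO instance, the Fourier coefficient of $\xi$ at $s\in\mathbb Z^b$ is $e^{-2\pi^2\ell^2\|Bs\|^2}$. By (3), the density of $\xi$ is within $2^{-\ell}$ of one.

In a YES instance, let $\nu:=\ell g^\top Bs^\star$ and $\xi^\star:=\xi-\nu s^\star/\|s^\star\|^2\in H(s^\star)$. Except with negligible probability, $|\nu|\le\ell^22^{-\ell^C}$.

Let $J$ be the orthogonal projection onto $(Bs^\star)^\perp$. The characters of $H(s^\star)$ are indexed by $s\in\mathbb Z^b/\mathbb Zs^\star$. Given $\nu$, the Fourier coefficient of $\xi^\star$ at $s$ has modulus $e^{-2\pi^2\ell^2\|JBs\|^2}$. For $s\notin\mathbb Zs^\star$, subtracting the best multiple of $s^\star$ shows that $\|JBs\|\ge1-\|Bs^\star\|/2\ge1/2$. So (3) applies again. ∎

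The change of basis removes the dependence on the worst-case vector $s^\star$.

**Lemma 4.** *Let $s\in\mathbb Z^\ell$ be primitive with $\|s\|_\infty\le2^\ell$, and suppose $(1-\delta)2^{7\ell}\le Rs_i\le2^{7\ell}$. Let $x$ be uniform on $H((s,0))$ and $t$ uniform on $\mathbb T^{b-1}$. Then the laws of $W_{i,R}^{-\top}x$ and $Pt$ are within total variation distance $\ell\delta$, up to a negligible term.*

*Proof.* Any primitive $z\in\mathbb Z^\ell$ satisfies $\lambda^\top z=1$ for some $\lambda\in\mathbb Z^\ell$ with $\|\lambda\|_1\le\ell\|z\|_\infty$. To see this, pick a coordinate of $z$ of largest magnitude, and reduce the other Bézout coefficients modulo it. If $f$ is uniform on the integer points of $[0,Q)^\ell$ and $h\in\mathbb Z$, then shifting $f$ by $h\lambda$ gives
$$\mathrm{TV}(f^\top z,\ f^\top z+h)\le|h|\,\ell\,\|z\|_\infty/Q. \tag{4}$$

We have $W_{i,R}(s,0)=(s+Fz,z)$, where $z:=Ds+s_ir$ has independent coordinates. By (4), adding an independent uniform integer $h\in[0,s_i)$ to $z_j$ changes its law by at most $\ell2^{-2\ell}$. Now $h+s_ir_j$ is uniform on $[0,Rs_i)$, while $|(Ds)_j|\le\ell2^{5\ell}$. So $z$ is within $\ell\delta$ of uniform on $[0,2^{7\ell})^\ell$, up to a negligible term.

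A uniform $z$ fails to be primitive with probability at most $2^{-\ell}+\sum_{p\ge3}(2/p)^\ell$, which is negligible. For primitive $z$, (4) applied to the rows of $F$ shows that $s+Fz$ and $Fz$ are negligibly close in law.

Thus $W_{i,R}(s,0)$ is close in law to $(Fz,z)$ with $z$ uniform. The same argument applies to $W_{1,2^{7\ell}}e_1$, with $\delta$ replaced by zero. Finally, for any $W\in\mathrm{GL}_b(\mathbb Z)$, the map $W^{-\top}$ sends the uniform law on $H(v)$ to the uniform law on $H(Wv)$. Since $H(e_1)=\{0\}\times\mathbb T^{b-1}$, the claim follows. ∎

*Proof of Theorem 1.* We first bound the entries of $U_j$. Divide the chain into phases, where a phase that starts with $j\ge b$ columns lasts $\lfloor j/b\rfloor\ge j/(2b)$ steps. There are $O(b\log N)$ phases. Each phase combines only columns present at its start, so it multiplies the largest entry by at most $b2^{18\ell}$. All entries therefore have magnitude at most $2^{O(\ell^2\log\ell)}\le2^{\ell^3}$.

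Define $p_{b-1}$ in the same way as the other $p_j$. By Lemma 2, $p_N-p_{b-1}\ge d^{-a}/2$. Since $N\le d^2$, some $j$ satisfies $p_j-p_{j-1}\ge\gamma/2$. By Hoeffding's inequality, all estimates are accurate to within $\gamma/20$ except with negligible probability.

In a NO instance, $W_{i,R}^{-\top}\xi$ is negligibly close to uniform by Lemma 3. So every $p_j-q_{j,i,R}$ is negligible, and the answer is NO.

In a YES instance, choose the sign of $s^\star$ and an index $i$ so that $s_i^\star>0$. Choose a $\delta$-round $R$ satisfying the hypothesis of Lemma 4. Since $\ell^C=d^{a+2}$, replacing $\xi$ by $\xi^\star$ moves the input of the test by less than $2^{-d^{a+1}}$, except with negligible probability. Lemmas 2, 3, and 4 then give $|q_{j,i,R}-p_{j-1}|\le2\ell\delta=o(\gamma)$. So $p_j-q_{j,i,R}\ge0.4\gamma$, and the answer is YES. ∎

**Running time.** Algorithm 2 makes polynomially many calls to $\mathcal A$, and none depends on the answer to another. Each $U_j$ is a product of at most $N$ integer matrices. Iterated matrix products, matrix inversion, division, and sorting have polynomial-size circuits of polylogarithmic depth. So does sampling normal variables to polynomially many bits by the Box–Muller formula [BGH82, Rei86].

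Polynomial precision suffices. Compute $\theta$, $A$, $E$, $w$, the dither, and the threshold to within $2^{-d^{a+2}}$. Except with negligible probability, the entries of $Aw$ are $2^{-d}$-separated, so $\Pi$ is unchanged. The argument for part 3 of Lemma 2 shows that the query is also unchanged, and the random threshold protects the last comparison, again except with negligible probability.

## 3 Reductions to the lattice problem

We now prove the converse of Theorem 1 and derive two consequences. Outside its promise, an oracle for $\mathrm{USV}_C$ may be any fixed randomized map. On the promise, majority voting makes its error exponentially small.

**Theorem 2.** *For every integer $C\ge1$, each of the following has a parallel reduction to $\mathrm{USV}_C$.*

1. *Recovering the unknown ordering in (1) with probability $1-2^{-\Omega(d)}$, for $d<n\le2d$, from polynomially many bits of the input.*
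2. *Factoring a monic polynomial in $\mathbb Z[x]$ into irreducibles.*
3. *Deciding whether two positive integers are coprime.*

**Remark 1.** Parallel reductions compose. So a weak learner that uses $d+d^{1-\epsilon}$ measurements yields exact recovery from $d+1$ measurements, with overwhelming probability.

**Remark 2.** A weak learner of polynomial size and polylogarithmic depth would give such circuits for factoring and coprimality. Both are listed as open in [GHR95, Appendix B], and to our knowledge both remain open.

All three reductions use a standard lattice. Let $G:=2^{\ell^C+2\ell+1}$, and let $\Gamma$ be a real matrix with $m\le\ell$ columns. Call $s\in\mathbb Z^m$ *short* if $\|s\|\le G$, and a *relation* if $\Gamma s=0$.

**Lemma 5.** *Suppose $\|\Gamma s\|\ge\mu$ for every short $s$ that is not a relation, where $\mu>0$ is rational. Let $\tilde\Gamma$ be rational with $\|\tilde\Gamma-\Gamma\|\le\mu/(2G)$, and let*
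$$B:=\begin{bmatrix}I/G\\2\tilde\Gamma/\mu\end{bmatrix}.$$
*If zero is the only short relation, then $(\ell,B)$ is a NO instance. If all short relations are integer multiples of one relation $s^\star\neq0$ with $\|s^\star\|_\infty\le2^\ell$, then it is a YES instance.*

*Proof.* If $s$ is not short, the top block gives $\|Bs\|\ge1$. If $s$ is short and not a relation, the bottom block gives $\|Bs\|\ge2-1$. Finally, $\|Bs^\star\|\le2\|s^\star\|/G\le2^{-\ell^C}$. ∎

*Proof of Theorem 2.*

*Part 1.* We adapt the subset sum construction of [HSS17]. Write $v:=X\bar w=\bar\Pi y$. Let $z$ be the normalization of $(I-XX^\dagger)g$, with $g$ standard normal. Take $\ell:=n^2$, and let $\Gamma$ be the row vector with entries $z_iy_j$. An integer matrix $Z$ is a relation when $z^\top Zy=0$, so $\bar\Pi$ is a relation.

To handle the other short matrices, multiply on the right by $\bar\Pi^{-1}$. It then suffices to bound $|z^\top Zv|$ from below for short integer matrices $Z\notin\mathbb ZI$. Write $v=\|\bar w\|x$ with $x\sim\mathrm N(0,I_n)$. Since $Z$ is not scalar, some
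$$Q(x):=x_i(Zx)_j-x_j(Zx)_i$$
is a non-zero integer quadratic form. The component of $Zx$ orthogonal to $x$ has length at least $|Q(x)|/\|x\|$.

We have $\Pr(|Q(x)|\le t^2)=O(t)$. Indeed, if $Q$ contains a square term, condition on the other variables. Otherwise $Q$ is affine in some variable, with a slope that is a non-zero integer linear form in the others. That slope has magnitude at least $t$ except with probability $O(t)$.

Given $(\bar w,v)$, rotation invariance makes $z$ uniform on the unit sphere of $v^\perp$. Hence $|z^\top Zv|\ge t^3\|\bar w\|/\|x\|$ except with probability $O(t\sqrt n)$. Take $t:=2^{-n}(2G+1)^{-n^2}$ and a union bound over $Z$. With probability $1-2^{-\Omega(d)}$, Lemma 5 applies with $\mu=t^3/2$, and every short relation is a multiple of $\bar\Pi$.

With the same probability, $X$ has condition number at most $2^n$ and $\|(I-XX^\dagger)g\|\ge2^{-n}$. So polynomially many input bits suffice to compute $\tilde\Gamma$. Deleting entry $(i,j)$ of $\Gamma$ gives a YES instance if $\bar\Pi_{ij}=0$, and a NO instance otherwise. These $n^2$ queries reveal $\bar\Pi$.

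*Part 2.* Let $f$ have degree $D$ and coefficients of magnitude at most $2^L$. Polynomial gcds and divisions have polylogarithmic depth [BGH82], so we may assume $f$ is squarefree. Its roots can be approximated to polynomially many bits in polylogarithmic depth [Nef94]. By Mignotte's bound, its monic factors have coefficients of magnitude at most $2^D\|f\|_2\le2^\ell$, where $\ell:=2D+L$.

For roots $\alpha,\beta$ and $1\le r\le D$, let the rows of $\Gamma_{\alpha,\beta,r}$ be the real and imaginary parts of $(\alpha^j)_{j=0}^r$ and $(\beta^j)_{j=0}^r$. Its relations are the integer polynomials of degree at most $r$ that vanish at both roots. If $s$ is short and $s(\alpha)\ne0$, then the product of $s(\alpha')$ over the conjugates $\alpha'$ of $\alpha$ is a non-zero integer. All roots have modulus at most $2^{L+1}$, so Lemma 5 applies with
$$\mu:=\big((D+1)G\,2^{(L+1)D}\big)^{-D}.$$

Query all triples at once. For $r<\deg\alpha$, the instance is NO. For $r=\deg\alpha$, it is YES if $\beta$ is conjugate to $\alpha$, and NO otherwise. So $\deg\alpha$ is the least $r$ for which $(\alpha,\alpha,r)$ is answered YES, and the answers at that $r$ identify the conjugates of $\alpha$. Expanding $\prod(x-\beta)$ over these conjugates and rounding gives the irreducible factor that vanishes at $\alpha$.

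*Part 3.* Let the inputs be $x_1,x_2\le2^\ell$, with $\ell$ large, and let $g$ be their gcd. For $u_1,u_2$ independent and uniform on $[Q]$, form the instance of Lemma 5 with $\Gamma=(1,u_1/u_2)$ and $\mu=G^{-3}$. Truncate the ratio to a fixed number of binary places, so that the query depends only on the ratio. Let $p(Q)$ be the probability that the oracle answers NO.

For $Q\le2^\ell$, the instance is always YES. For $Q\ge G^3$, each non-zero short $s$ has $\Pr(|\Gamma s|<\mu)\le2\mu+1/Q$, so the instance is NO with probability $1-O(1/G)$.

For any positive integer $R$, we can estimate $p(x_2R/g)$ without knowing $g$. If $h\in[R]$ and $h'\in[x_2]$ are uniform, then $x_2h-(x_1h'\bmod x_2)$ is $g$ times a uniform element of $[x_2R/g]$. The factor $g$ cancels in the ratio of two such numbers.

If $g=1$, then $p(x_2R)-p(x_2R/g)=0$ for all $R$. If $g\ge2$, let $J:=3\log_2G$. The differences at $R=g,g^2,\dots,g^J$ sum to $p(x_2g^J)-p(x_2)\ge0.9$, so one of them is at least $0.9/J$. Now take $\delta:=1/(40J)$. Replacing that $R$ by a $\delta$-round integer in $[(1-\delta)R,R]$ changes the difference by at most $4\delta$. It therefore suffices to estimate the difference to within $0.1/J$ at every $\delta$-round $R\le2^{\ell J}$. ∎

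## 4 Lower bound on depth without rounding

A *real circuit* has binary gates $+,-,\times,\div$ (with $x/0:=0$), sign gates, and arbitrary real constants. Its input is $y$ and its output is $\hat w\in\mathbb R^d$. We let the circuit depend in any measurable way on $X$ and on independent randomness, so preprocessing of the covariates is free.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds. If the circuit has at most $S\ge n$ gates and depth at most $T\ge1$, then with probability $1-O(e^{-d^{1/4}})$,*
$$\hat w^\top\bar w\le c\left(\sqrt{\frac{(n-d)\,T\,(T+\log S)}{d}}+d^{-1/8}\right)\|\hat w\|\|\bar w\|.$$

For $n=d+1$, constant correlation thus requires depth $\Omega(\sqrt d)$, even with $2^{\sqrt d}$ gates. Polynomial size suffices when depth is unrestricted, because comparisons can extract input bits one at a time and then simulate the algorithm of [HSS17]. One step of alternating minimization (match by sorting, then apply $X^\dagger$) has depth $O(\log n)$. So with $d+1$ measurements, that method needs $\Omega(\sqrt d/\log d)$ steps from a random start.

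*Proof.* Let $A$ be the first $d$ rows of $X$. Fix $X$, the circuit, and $(A\bar w)^\uparrow$, and regard the other $k$ responses as a variable $r\in\mathbb R^k$. We use Warren's bound in the form of [GJ95]: $s\ge k$ polynomials of degree at most $D$ in $k$ variables realize at most $(8eDs/k)^k$ sign patterns in $\{-,0,+\}^s$.

First partition $\mathbb R^k$ by the sorted order of all $n$ responses. On each cell, the inputs of the circuit are affine in $r$. Suppose that on each current cell, every gate of depth below $t$ computes a ratio of polynomials of degree at most $2^{t-1}$. Refine the cells by the signs of these numerators and denominators. Then every gate of depth $t$ computes a ratio of polynomials of degree at most $2^t$ on each new cell.

Finally, refine by the signs of $\hat w_i$ and of $d^2\hat w_i^2-j^2\|\hat w\|^2$ for $i,j\in[d]$. After clearing denominators, this involves $O(d^2)$ polynomials of degree $O(d2^T)$. On each resulting cell, either $\hat w=0$, or the entrywise floor $z:=\lfloor d\hat w/\|\hat w\|\rfloor$ is constant. In the second case, $z/\|z\|$ is within $2/\sqrt d$ of $\hat w/\|\hat w\|$.

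Each of the $T+2$ stages multiplies the number of cells by at most $(S2^T)^{O(k)}$. So the vectors $z/\|z\|$ form a list of size at most $K$, with $\ln K=O(kT(T+\log S))$. This list is determined by $A$, $(A\bar w)^\uparrow$, and independent randomness. Apply Lemma 1, and use that $\|\bar w\|\ge\sqrt d/2$ with probability $1-e^{-\Omega(d)}$. ∎

## A Proof of Lemma 1

We may assume that $d$ is large, and we condition on the independent randomness. Let $u:=(Aw)^\uparrow$, $\Sigma:=AA^\top$, and $\tau:=d^{1/4}$.

**The sorted responses are nearly deterministic.** This step follows the lower bound argument of [HSS17]. Write $Aw=\|w\|z$ with $z\sim\mathrm N(0,I_d)$, and let $\bar z:=\mathbb Ez^\uparrow$. For an independent copy $z'$, we have $\mathbb E\|z^\uparrow-z'^\uparrow\|^2=O(\log\log d)$ [BL19, Corollary 6.14].

Sorting is 1-Lipschitz. By Gaussian concentration, with probability $1-O(e^{-d^{1/4}})$,
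$$\|z^\uparrow-\bar z\|\le2d^{1/8},\qquad\big|\|w\|-\sqrt d\big|\le2d^{1/8}.$$
Since $\|\bar z\|\le\sqrt d$, the vector $u$ then lies in the set $\mathcal S$ of non-decreasing vectors within $6d^{5/8}$ of $\sqrt d\,\bar z$. This set has finite positive volume, and its diameter is at most $12d^{5/8}$.

**A determinant bound.** Let $\Delta^2:=\det(\Sigma+\tau^2I)/\det\Sigma$. A principal minor of $\Sigma$ of order $d-j$ has mean $d!/j!$, so
$$\mathbb E\det(\Sigma+\tau^2I)=\sum_j\tau^{2j}\binom dj\frac{d!}{j!}\le d!\sum_j\frac{(\tau^2d)^j}{(j!)^2}\le d!\,e^{2d^{3/4}}.$$
Also, $\det\Sigma$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_d^2$, and
$$\mathbb E(\chi_j^2/j)^{-1/4}=(j/2)^{1/4}\,\frac{\Gamma(j/2-1/4)}{\Gamma(j/2)}=1+O(1/j).$$
Hence $\mathbb E(\det\Sigma/d!)^{-1/4}=d^{O(1)}$. Two applications of Markov's inequality give $\Delta\le e^{2d^{3/4}}$ with probability $1-O(e^{-d^{1/4}})$. Fix such an $A$.

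**A single guess.** Let $p$ and $q$ be the densities of $\mathrm N(0,\Sigma)$ and $\mathrm N(0,\Sigma+\tau^2I)$. We have
$$x'^\top(\Sigma+\tau^2I)^{-1}x'=\min_x\big(x^\top\Sigma^{-1}x+\|x-x'\|^2/\tau^2\big).$$
Therefore, whenever $\|x-x'\|\le12d^{5/8}$,
$$p(x)\le\Delta\,e^{\|x-x'\|^2/(2\tau^2)}q(x')\le e^{74d^{3/4}}q(x').$$
Fix $u\in\mathcal S$ and $h\in\mathbb R^d$. Apply this inequality with $x=\Pi u-h$ and $x'=\Pi u'-h$, average over $u'\in\mathcal S$, and sum over permutation matrices $\Pi$. The sets $\Pi\mathcal S$ are disjoint up to null sets, so
$$\sum_\Pi p(\Pi u-h)\le\frac{e^{74d^{3/4}}}{\operatorname{vol}\mathcal S}\sum_\Pi\int_{\mathcal S}q(\Pi u'-h)\,du'\le\frac{e^{74d^{3/4}}}{\operatorname{vol}\mathcal S}. \tag{5}$$

Now let $g=g(u)$ be one of the guesses. Completing the square gives $p(v)e^{\lambda g^\top A^{-1}v}=e^{\lambda^2/2}p(v-\lambda Ag)$. Because (5) holds for every $h$,
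$$\mathbb E\big[e^{\lambda g^\top w}\mathbf 1\{u\in\mathcal S\}\mid A\big]=e^{\lambda^2/2}\int_{\mathcal S}\sum_\Pi p\big(\Pi u-\lambda Ag(u)\big)\,du\le e^{\lambda^2/2+74d^{3/4}}.$$
By Markov's inequality, for $\lambda>0$,
$$\Pr(g^\top w\ge\lambda,\ u\in\mathcal S\mid A)\le e^{-\lambda^2/2+74d^{3/4}}.$$
Take $\lambda^2=2\ln K+150d^{3/4}$. A union bound over the $K$ guesses gives total probability at most $e^{-d^{3/4}}$. Adding the probabilities of the two exceptional events completes the proof. ∎
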